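# Smooth Proximal Point Methods for Monotone Operators and the Necessity of Bregman Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the proximal point method with an arbitrary smooth and nondegenerate regularization term on an open convex set $\Omega\subset\mathbb R^p$, $p\ge2$. We ask when it converges for all maximal monotone operators and all parameter sequences bounded away from $0$ and $\infty$. We prove that this happens locally if and only if the metric defined by the regularization is a pointwise multiple of the Hessian of a function $c$. The method is then locally Fejér monotone with respect to the Bregman distance $D_c$. When the level sets of $D_c$ are compact in $\Omega$, we prove that global convergence, for operators with a zero in $\Omega$, is equivalent to global Fejér monotonicity. If moreover $\Omega=\mathbb R^p$, the only convergent methods are the Bregman ones, up to a rescaling of the parameters. Finally, for strictly convex $\phi$ of class $C^3$, we show that the doubly augmented Lagrangian method with a $\phi$-divergence converges for all convex programs with a Karush-Kuhn-Tucker pair, and all such parameter sequences, exactly when $1-1/t\le\phi'(t)/\phi''(1)\le\log t$. Otherwise it can cycle on a linear program in one variable.

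## 1 Introduction

Generalized proximal point methods solve a monotone problem through regularized subproblems, in which some distance-like function takes the place of the squared Euclidean distance. Iusem's survey [9] develops two families of such functions, Bregman distances and $\phi$-divergences, which share only the Kullback-Leibler distance. Others have been proposed since. Whichever function appears in the subproblems, the standard convergence proofs for monotone operators end up showing that some *Bregman* distance to each solution decreases along the iterates. This property is called Fejér monotonicity. One may wonder whether its ubiquity reflects anything more than a shortage of techniques.

We prove that it is forced by convergence itself. We allow any smooth and nondegenerate regularization, with no separability or homogeneity, and we do not assume that a Lyapunov function exists. From local convergence for all monotone operators we construct a function $c$, essentially unique, such that the method is locally Fejér monotone for $D_c$. If $D_c$ has compact level sets, global convergence is equivalent to global Fejér monotonicity: a single violation of the Fejér inequality can be turned into a cycle. Convergence is thus reduced to a differential identity and an inequality, which can be checked in concrete cases. Among $\phi$-divergences, the convergent ones are exactly those lying between the divergences of the exponential multipliers method and of the modified barrier method.

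Our necessity results concern general monotone operators, and not just subdifferentials. The global ones use the freedom, allowed in [9], of varying the parameter within a compact interval of positive numbers. Without compactness of the level sets, we prove necessity only of the local condition.

Sections 2 and 3 define the methods and give the sufficient conditions. Section 4 provides a tool for converting continuous trajectories into exact sequences of iterates. Sections 5 and 6 contain the local and the global characterization respectively. Section 7 deals with $\phi$-divergences and augmented Lagrangians, including solutions on the boundary, and Section 8 presents examples.

## 2 Generalized Proximal Point Methods

Throughout, $\Omega\subset\mathbb R^p$ is nonempty, open and convex, and $p\ge2$. A map $R:\Omega\times\Omega\to\mathbb R^p$ is called a *regularization* if it satisfies:

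**R1.** $R$ is of class $C^2$, and for all $z\in\Omega$ the map $R(\cdot,z)$ is strictly monotone and vanishes at $z$.

**R2.** The Jacobian matrix $G(z)$ of $R(\cdot,z)$ at $z$ is symmetric and positive definite, and $G$ is of class $C^\infty$.

We call $G$ the *metric* of $R$. The main case is $R(z',z)=\nabla_1d(z',z)$ for a generalized distance $d$, but $R$ need not be a gradient.

Given a maximal monotone operator $T$, the generalized proximal point method (GPP from now on) is defined by
$$0\in T(z^{k+1})+\lambda_kR(z^{k+1},z^k).\tag{1}$$
A *GPP sequence* is a sequence in $\Omega$ which satisfies (1) with $\{\lambda_k\}\subset[\underline\lambda,\bar\lambda]$ for some $\bar\lambda\ge\underline\lambda>0$. By R1, $z^{k+1}$ is unique when it exists. Since the graph of $T$ is closed, the limit of a GPP sequence which converges in $\Omega$ is a zero of $T$.

**Definition 1.** GPP is *convergent* in an open set $V\subset\Omega$ if, for every maximal monotone $T$ with a zero in $V$, every GPP sequence contained in a compact subset of $V$ converges. It is *locally convergent* if it is convergent in some neighborhood of each point of $\Omega$.

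These requirements are deliberately weak: they disregard sequences which cease to exist, are unbounded or approach the boundary.

We will change variables as follows. If $z=\bar z+L\zeta$ with $L$ linear and injective, then $L^tR$ is a regularization in the variable $\zeta$, with metric $L^tGL$. For a continuous monotone map $\widetilde T$ in this variable, put $T(\bar z+L\zeta)=\{u:L^tu=\widetilde T(\zeta)\}$, with empty values elsewhere. This $T$ is maximal monotone, being the sum of a continuous monotone map and the normal cone operator of an affine subspace. GPP sequences for $\widetilde T$ give GPP sequences for $T$.

The case $R(z',z)=z'-z$ is the classical method [15]. Bregman distances were applied to monotone operators in [7] and [5], $\phi$-divergences in [2] and [6], and the logarithmic-quadratic distance in [4]. Auslender and Teboulle [3] unified many such distances by postulating a Fejér inequality.

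The closest antecedent of our converse is due to Alvarez, Bolte and Brahic [1]. They proved that the fields $z\mapsto z-w$ are all gradients for a Riemannian metric exactly when the metric is a Hessian (see [13] for related game dynamics). That result identifies the metrics for which one particular Lyapunov argument is available. It does not say that convergence fails for the other metrics, and it does not address steps of finite size.

## 3 Bregman Distances and Fejér Monotonicity

By a *potential* we mean a $C^\infty$ function $c:\Omega\to\mathbb R$ with positive definite Hessian. Its Bregman distance $D_c(w,z)=c(w)-c(z)-\langle\nabla c(z),w-z\rangle$ satisfies
$$D_c(w,z)-D_c(w,z')=D_c(z',z)+\langle\nabla c(z')-\nabla c(z),w-z'\rangle.\tag{2}$$
Note that this expression is affine in $w$.

**Definition 2.** $R$ is *$c$-Fejér* in an open set $V\subset\Omega$ if, for all $w,z,z'\in V$,
$$\langle R(z',z),w-z'\rangle\ge0\quad\Longrightarrow\quad D_c(w,z')\le D_c(w,z).\tag{3}$$

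By monotonicity, the left inequality holds whenever $w$ is a zero of $T$ and $z,z'$ are consecutive iterates. The next argument is standard.

**Proposition 1.** *If $R$ is $c$-Fejér in $V$, then GPP is convergent in $V$.*

**Proof.** Take a zero $w\in V$ and a GPP sequence in a compact subset of $V$. There is $\varepsilon>0$ such that $w+\varepsilon(w-z^{k+1})\in V$ for all $k$. Applying (3) with this point in place of $w$, and using (2), we get
$$D_c(w,z^k)-D_c(w,z^{k+1})\ge\frac{\varepsilon}{1+\varepsilon}D_c(z^{k+1},z^k).$$
Thus $D_c(z^{k+1},z^k)\to0$. By compactness, $z^{k+1}-z^k\to0$ and $\lambda_kR(z^{k+1},z^k)\to0$, so any cluster point $\bar z$ is a zero of $T$. Then $D_c(\bar z,z^k)$ is nonincreasing and tends to $0$ along a subsequence, which gives $z^k\to\bar z$. ∎

We say that $c$ is a *potential for $R$* if
$$\nabla^2c(z)=\mu(z)G(z)\qquad(z\in\Omega)\tag{4}$$
for some positive function $\mu$. The factor is needed because multiplying $R$ by a positive function merely changes the parameters in (1).

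**Proposition 2.** *If $c$ is a potential for $R$, then $R$ is $c$-Fejér in a neighborhood of each point of $\Omega$.*

**Proof.** Near a given point,
$$\nabla c(z')-\nabla c(z)=\mu(z)R(z',z)+O(\|z'-z\|^2).$$
By (2), there are $M_1,M_2>0$ such that
$$D_c(w,z)-D_c(w,z')\ge\mu(z)\langle R(z',z),w-z'\rangle+(M_1-M_2\|w-z'\|)\|z'-z\|^2.$$
The last term is nonnegative in a small enough neighborhood. ∎

## 4 The Connection between GPP and Its Continuous Trajectories

For a point-to-point $T$ and large parameters, GPP follows the differential equation
$$G(v)\dot v=-T(v).\tag{5}$$

**Lemma 1.** *For each compact $Q\subset\Omega$ there is $\varepsilon>0$ with the following property. Let $z\in Q$, and let $T$ be a monotone map such that $T/\lambda$ is bounded by $\varepsilon$ and $\varepsilon$-Lipschitz on the unit ball centered at $z$. Then $T(z')+\lambda R(z',z)=0$ has a solution $z'$, which depends continuously on $z$ and on $T/\lambda$ (in the uniform norm), and*
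$$z'-z=-\lambda^{-1}G(z')^{-1}T(z')+O(\lambda^{-2}\|T(z')\|^2).\tag{6}$$
*The implied constant depends only on $R$ and $Q$.*

**Proof.** By R1, R2 and the implicit function theorem, there is a $C^2$ map $E(z,u)=z+G(z)^{-1}u+O(\|u\|^2)$, defined for $z$ near $Q$ and small $u$, with $R(E(z,u),z)=u$. For small $\varepsilon$, the map $z'\mapsto E(z,-T(z')/\lambda)$ is a contraction of the ball into itself. Its fixed point has the stated properties. ∎

**Lemma 2.** *Let $B\subset\Omega$ be a closed ball with center $z$, and let $z'\in\Omega$. Let the affine monotone maps $T_\zeta$ and the numbers $\tau_\zeta>0$ depend continuously on $\zeta\in B$. Assume that the solution of (5) with $T=T_\zeta$ and $v(0)=z'$ satisfies $v(\tau_\zeta)=\zeta$.*

*Then for each large $N$ there is $\zeta\in B$ such that $N$ steps of GPP for $T_\zeta$, with parameter $N/\tau_\zeta$, lead from $z'$ exactly to $z$. These iterates are within $O(1/N)$ of the trajectory.*

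**Proof.** The union of the trajectories has a compact neighborhood in $\Omega$. On it, by Lemma 1, a step has the form
$$v\mapsto v-(\tau_\zeta/N)G(v)^{-1}T_\zeta(v)+O(N^{-2}).$$
The usual error estimate for Euler's method shows that the first $N$ iterates exist and follow the trajectory within $O(1/N)$, uniformly in $\zeta$. The last one, $E_N(\zeta)=\zeta+O(1/N)$, is continuous in $\zeta$. For large $N$, the map $\zeta\mapsto z+\zeta-E_N(\zeta)$ sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $E_N(\zeta)=z$. ∎

## 5 Local Convergence Analysis of GPP

At each point of $\Omega$ we define the antisymmetric bilinear map
$$K(a,b)=G^{-1}\big[(\partial_aG)b-(\partial_bG)a\big],\tag{7}$$
where $\partial_a$ denotes the directional derivative. It vanishes when $G$ is a Hessian.

We show first that a component of $K(a,b)$ transversal to $a$ and $b$ acts like a screw: iterates which turn around a line of solutions are pushed along it. The tools from dynamical systems used in this section, normal forms and Dulac's argument, are classical (see e.g. [8]).

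**Proposition 3.** *Suppose that $K(a,b)\notin\operatorname{span}\{a,b\}$ at some $\bar z\in\Omega$. Then for every neighborhood $V$ of $\bar z$ there exist a maximal monotone $T$ with $0\in T(\bar z)$ and a GPP sequence with $\lambda_k=1$, contained in a compact subset of $V$, which does not converge. If $p=3$, then $T$ is a $C^\infty$ map.*

**Proof.** Choose $G(\bar z)$-orthonormal vectors $e^1,e^2,e^3$ with $\langle GK(e^1,e^2),e^3\rangle>0$. By the change of variables of Section 2, we may assume that $p=3$, $\bar z=0$, and
$$G(0)=I,\qquad\kappa_0:=\tfrac12(\partial_1G_{23}-\partial_2G_{13})(0)>0.\tag{8}$$
Write $z=(u,s)\in\mathbb R^2\times\mathbb R$, $r=\|u\|$ and $Ju=(-u_2,u_1)$. Consider the vector fields
$$X=-G^{-1}(Ju,0),\qquad Y=-G^{-1}(u/r,0).$$
We write $X\Phi=\langle\nabla\Phi,X\rangle$, and similarly for $Y$.

*Step 1: two auxiliary functions.* Let $P(s)$ be the upper left $2\times2$ block of $G(0,s)^{-1}$. Then $X=(-P(s)Ju+O(r^2),O(r))$. The matrix $P(s)J$ has zero trace and positive determinant, so its eigenvalues are $\pm i\nu$ with $\nu>0$.

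On forms of degree $j$ in $u$, the operator $\mathcal L_s\Phi=-\langle\nabla_u\Phi,P(s)Ju\rangle$ has the simple eigenvalues $i\nu(j-2l)$, $0\le l\le j$. It is therefore invertible for odd $j$. For $j=2$, its kernel is spanned by $H_2=\langle P(s)^{-1}u,u\rangle$ and is complementary to its range.

If $\Phi$ is a form of degree $j$ whose coefficients are smooth in $s$, then $X\Phi=\mathcal L_s\Phi+O(r^{j+1})$. Hence we can choose successively forms $H_3,S_1,S_2$, of the indicated degrees and smooth in $s$, such that $H=H_2+H_3$ and $S=s+S_1+S_2$ satisfy
$$XH=O(r^4),\qquad XS=\kappa(s)H_2+O(r^3)\tag{9}$$
for a smooth function $\kappa$.

At $s=0$, the third component of $X$ is
$$\sum_{i,j\le2}\partial_jG_{3i}(0)u_j(Ju)_i+O(r^3).$$
It has no linear part, so $S_1(\cdot,0)=0$, and $\kappa(0)r^2$ equals the displayed quadratic form plus $\mathcal L_0S_2$. Averaging over the unit circle eliminates $\mathcal L_0S_2$ and gives $\kappa(0)=\kappa_0$.

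We also have $YH=-2r+O(r^2)$ and $YS=O(1)$. Thus there is a closed ball $V_0\subset V\cap\Omega$, centered at $0$, in which $h=\sqrt H$ is defined and
$$0.9r\le h\le1.1r,\qquad\tfrac12\kappa_0r^2\le XS\le2\kappa_0r^2,\qquad|YH+2r|\le\tfrac12r.\tag{10}$$

*Step 2: the operator.* Consider a map $u\mapsto\omega(r)Ju+g(r)u/r$. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}g'&r\omega'/2\\ r\omega'/2&g/r\end{pmatrix}.$$
Fix a smooth $\chi:\mathbb R_+\to[0,1]$ equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Fix a smooth $\gamma$ which vanishes on $[0,1]$, has positive derivative on $(1,4)$ and is constant afterwards. Multiplying $\gamma$ by a large number, we get $4\gamma(t)\gamma'(t)\ge t^3\chi'(t)^2$ for all $t$. Then, for $\rho>0$ and $\sigma=\pm1$, the maps
$$F_\rho^\sigma(u)=\sigma\chi(r/\rho)Ju+\rho\gamma(r/\rho)u/r$$
are smooth and monotone. Their derivatives of order $j\ge1$ are $O(\rho^{1-j})$.

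Take a small $\delta>0$. The constants in the estimates below do not depend on $\delta$, $n$ or $k$. Put
$$a_0=\delta,\qquad b_n=a_n^3/\delta,\qquad a_{n+1}=b_n/10,\qquad\varepsilon_n=b_n^{n+2},\tag{11}$$
so that $b_n\le\delta a_n$ and $\varepsilon_n\le a_n^2$. For signs $\sigma_n$ to be chosen later, let $T(u,s)=(F(u),0)$, where
$$F(u)=\sum_{n\ge0}\varepsilon_n\big[F_{b_n}^{\sigma_n}(u)+F_{a_n}^{-\sigma_n}(u)\big]=:\omega(r)Ju+g(r)u/r.\tag{12}$$
The map $T$ is monotone and $C^\infty$, vanishes on the $s$-axis, and has Lipschitz constant $O(\delta^2)$. The function $g$ is nondecreasing, positive for $r>0$, and independent of the signs. The function $\omega$ vanishes outside the disjoint intervals $[2b_n,3a_n]$, and $\sigma_n$ affects it only in the $n$-th one.

In that interval, $0\le\sigma_n\omega\le\varepsilon_n$ and $g\ge\gamma(2)\varepsilon_nb_n$, so $|\omega|=O(\delta g/a_n^3)$. Since $\|F\|^2=\omega^2r^2+g^2$, we obtain
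$$|\omega|r^2=O(\delta g/a_n)\ \text{ on }[2b_n,3a_n],\qquad|\omega|r^4+\|F\|^2=O(\delta gr)\ \text{ for all }r.\tag{13}$$
On $[0.3a_n,a_n]$ we have $|\omega|=\varepsilon_n$ and $g=O(\varepsilon_nb_n)$. Hence, for some $M>0$,
$$|\omega|r^2\ge\delta g/(Ma_n)\quad\text{on }[0.3a_n,a_n].\tag{14}$$

*Step 3: one iteration.* Start at a point with $s=0$ and $h=10a_0$. Let $r_k,h_k,S_k$ be the values at $z^k$, and let $\omega_k=\omega(r_{k+1})$ and $g_k=g(r_{k+1})$. We argue inductively, assuming that the iterates obtained so far lie in $\frac12V_0$; this is verified in Step 4.

By Lemma 1, $z^{k+1}$ exists, lies in $V_0$, and satisfies $\|z^{k+1}-z^k\|=O(\delta^2r_{k+1})$. For small $\delta$ this gives $r_{k+1}/r_k\in[0.99,1.01]$ and $h_{k+1}>0.8h_k$. By (6), for $\Phi=H$ or $\Phi=S$,
$$\Phi(z^{k+1})-\Phi(z^k)=\big[\omega X\Phi+gY\Phi+O(\|F\|^2)\big](z^{k+1}).$$
By (9), (10) and (13), the decrease of $H$ lies between $g_kr_{k+1}$ and $3g_kr_{k+1}$. Therefore
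$$g_k/3\le h_k-h_{k+1}\le2g_k,\qquad S_{k+1}-S_k=\omega_kXS(z^{k+1})+O(g_k).\tag{15}$$

*Step 4: choice of the signs.* Let $k_n$ be the first index with $h_k\le10a_n$. We call the steps $k_n\le k<k_{n+1}$ the $n$-th stage. For $k\le k_n$ we have $r_k>7a_n$. By uniqueness in (1), these iterates do not depend on $\sigma_n,\sigma_{n+1},\dots$.

During the $n$-th stage, $7a_{n+1}<r_{k+1}<12a_n$. Thus the stage is finite by (15), and it meets only the $n$-th of the intervals $[2b_j,3a_j]$. By (15), the sum of the $g_k$ over the stage is at most $30a_n$.

The steps with $h_{k+1}\in[a_n/3,0.9a_n]$ have $r_{k+1}\in[0.3a_n,a_n]$. Together they reduce $h$ by more than $0.4a_n$, so they contribute at least $0.2a_n$ to that sum.

Put $W_k=\sum_{j<k}\omega_jXS(z^{j+1})$. By (10), (13) and (14), $\sigma_nW_k$ is nondecreasing during the $n$-th stage, and
$$\delta/M'\le\sigma_n(W_{k_{n+1}}-W_{k_n})\le M'\delta\tag{16}$$
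for some $M'>0$. The upper bound holds also for any initial part of the stage.

Choose $\sigma_n$ so that $\sigma_nW_{k_n}\le0$. Then $|W_k|\le M'\delta$ for all $k$. By (15), $S_k=W_k+O(\delta)$ and $h_k\le10\delta$. Hence $\|z^k\|=O(\delta)$, which closes the induction for small $\delta$.

Finally, (15) and (16) give $|S_{k_{n+1}}-S_{k_n}|\ge\delta/M'-O(a_n)$. Since $a_n\to0$, the sequence $\{z^k\}$ does not converge. ∎

Now we introduce the differential forms $\eta_j=\sum_iG_{ij}\,dz_i$ $(1\le j\le p)$. At each point they are a basis of the 1-forms.

**Lemma 3.** *If $K(a,b)\in\operatorname{span}\{a,b\}$ for all $a,b$ at all points of $\Omega$, then there is a smooth 1-form $\theta$ such that*
$$d\eta_j=\theta\wedge\eta_j\qquad(1\le j\le p).\tag{17}$$
*If $p\ge3$, then $d\theta=0$.*

**Proof.** Fix a point and $a\ne0$. The map $K(a,\cdot)$ induces a linear map on $\mathbb R^p/\mathbb Ra$ for which every nonzero vector is an eigenvector. This map is therefore multiplication by a scalar $\theta(a)$. The formula $(p-1)\theta(a)=\operatorname{tr}K(a,\cdot)$ shows that $\theta$ is a smooth 1-form.

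The vector $K(a,b)-\theta(a)b+\theta(b)a$ belongs to $\mathbb Ra$ and, by antisymmetry, to $\mathbb Rb$. So it vanishes for independent $a,b$, and hence always. Since $d\eta_j(a,b)=[GK(a,b)]_j$, we get (17).

Differentiating (17) gives $d\theta\wedge\eta_j=0$ for all $j$. For $p\ge3$ this forces $d\theta=0$. ∎

For $p=2$ the hypothesis of Lemma 3 always holds, and the obstruction to convergence is $d\theta$.

**Proposition 4.** *Suppose that $p=2$ and $d\theta\ne0$ at $\bar z$. Then every neighborhood of $\bar z$ contains a nonconstant periodic GPP sequence, with constant parameter, for a strongly monotone affine map vanishing at $\bar z$.*

**Proof.** Assume that $\bar z=0$, $G(0)=I$ and $d\theta(0)=\kappa\,dz_1\wedge dz_2$ with $\kappa\neq0$. With $J$ as above, consider (5) for $T(v)=(\sigma I-J)v$, $0\le\sigma\le1$. In polar coordinates $(r,\vartheta)$,
$$\dot\vartheta=1+O(r),\qquad d\log r/d\vartheta=-\sigma+O(r).$$
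The derivative of the last right-hand side with respect to $\sigma$ is $-1+O(r)$. Thus, for a starting point $z=(r_0,0)$ with small $r_0>0$, the radius $r(\vartheta;\sigma)$ is $O(r_0)$ and strictly decreasing in $\sigma$, for $0<\vartheta\le3\pi$. Also $r(2\pi;1)<r_0$.

We claim that there is no small closed trajectory for $\sigma=0$. The form $\alpha=\sum_jz_j\eta_j$ vanishes along trajectories, because $\alpha(\dot v)=\langle v,Jv\rangle=0$. By (17) and symmetry of $G$, $d\alpha=\theta\wedge\alpha$. Choose a quadratic polynomial $q$ with
$$\theta+dq=\tfrac\kappa2(z_1dz_2-z_2dz_1)+O(r^2).$$
Then
$$d(e^q\alpha)=-e^q\big(\tfrac\kappa2r^2+O(r^3)\big)\,dz_1\wedge dz_2.$$
This has constant sign near the origin, and the claim follows from Green's theorem.

So $r(2\pi;0)\ne r_0$. We may assume that $r(2\pi;0)>r_0$. Otherwise we traverse the same arc backwards, which replaces $J$ by $-J$, and reflect the plane in the first axis.

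Consequently each $\zeta$ in a small ball around $z$ is reached from $z$, at an angle near $2\pi$, for a unique $\sigma_\zeta\in(0,1)$. Both $\sigma_\zeta$ and the arrival time are continuous in $\zeta$. Lemma 2 with $z'=z$ provides a periodic GPP sequence within $O(r_0)$ of the origin. It is not constant, because $T(z)\ne0$. ∎

We can now state our first main result.

**Theorem 1.** *For any regularization $R$, the following are equivalent:*

*i) GPP is locally convergent.*

*ii) There exists a potential for $R$.*

*iii) There exists a potential $c$ such that $R$ is $c$-Fejér in a neighborhood of each point of $\Omega$.*

*The potential in (ii) is unique up to a positive factor and an additive affine function.*

**Proof.** Propositions 2 and 1 give (ii)⇒(iii)⇒(i).

Assume (i). By Proposition 3, Lemma 3 applies. By that lemma and Proposition 4, $d\theta=0$. Since $\Omega$ is convex, $\theta=-d\log\mu$ for a smooth positive $\mu$. By (17), each $\mu\eta_j$ is closed, so $\mu\eta_j=dc_j$ for some function $c_j$. Symmetry of $G$ means that $\sum_jc_j\,dz_j$ is closed, hence equal to $dc$ for some $c$. This gives (4).

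If two potentials satisfy $\nabla^2\tilde c=\nu\nabla^2c$, then $d\nu\wedge d(\partial_jc)=0$ for all $j$. As $p\ge2$, $\nu$ is constant. ∎

## 6 Global Convergence Analysis of GPP

By Theorem 1, GPP can be convergent in $\Omega$ only if $R$ has a potential $c$. In this section we assume that
$$\{z\in\Omega:D_c(w,z)\le\rho\}\ \text{ is compact for all }w\in\Omega,\ \rho\ge0.\tag{18}$$
This holds under conditions B3 and B6 in the definition of Bregman functions in [9].

**Theorem 2.** *Let $c$ be a potential for $R$ satisfying (18). The following are equivalent:*

*i) For every maximal monotone $T$ with a zero in $\Omega$, every GPP sequence converges to a zero of $T$.*

*ii) GPP is convergent in $\Omega$.*

*iii) No operator $T(v)=A(v-w)$, with $A$ skew-symmetric and $w\in\Omega$, has a nonconstant periodic GPP sequence.*

*iv) $R$ is $c$-Fejér in $\Omega$.*

*When they fail, there is a periodic sequence as in (iii) whose parameters take at most two values.*

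**Proof.** Clearly (i)⇒(ii)⇒(iii). Under (iv), a GPP sequence stays in one of the sets (18), so Proposition 1 gives (i).

It remains to build a cycle from points $\bar w,z,z'\in\Omega$ which violate (3). The cycle will go from $z$ to $z'$ in one step, and return in many short steps.

Put $a=R(z',z)$. Then $z\ne z'$, and $\langle a,z-z'\rangle<0$ by R1. The affine function $w\mapsto D_c(w,z')-D_c(w,z)$ is positive at both $\bar w$ and $z$. Moving $\bar w$ towards $z$, we may therefore assume that
$$\langle a,\bar w-z'\rangle=0,\qquad D_c(\bar w,z')>D_c(\bar w,z).$$

Let $\zeta$ range over a small closed ball centered at $z$, and put $b_\zeta=\nabla c(z')-\nabla c(\zeta)$. The affine function $w\mapsto D_c(w,z')-D_c(w,\zeta)$ is positive at $\bar w$ and negative at $z'$. It vanishes at a unique point $w_\zeta$ of the segment between them, which is continuous in $\zeta$. By (2),
$$\langle a,z'-w_\zeta\rangle=0,\qquad\langle b_\zeta,z'-w_\zeta\rangle=D_c(z',\zeta)>0.$$
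In particular, $a$ and $b_\zeta$ are linearly independent. Define the skew-symmetric affine map
$$T_\zeta(v)=\langle a,v-w_\zeta\rangle b_\zeta-\langle b_\zeta,v-w_\zeta\rangle a.\tag{19}$$
Since $T_\zeta(z')=-D_c(z',\zeta)a$, one step of GPP for $T_\zeta$, with parameter $D_c(z',\zeta)$, leads from $z$ to $z'$.

We show next that the trajectory of (5) for $T_\zeta$ which starts at $z'$ reaches $\zeta$. Let $c^*$ be the convex conjugate of $c$, and set
$$e(\xi)=c(w_\zeta)+c^*(\xi)-\langle\xi,w_\zeta\rangle.$$
Then $e(\nabla c(v))=D_c(w_\zeta,v)$ and $\nabla e(\nabla c(v))=v-w_\zeta$. For $\rho\ge0$, the set $\{e\le\rho\}$ is convex, hence connected. Its intersection with the open set $\nabla c(\Omega)$ is nonempty, and compact by (18). So the whole set is compact and contained in $\nabla c(\Omega)$, where $e$ has a positive definite Hessian.

Put $E(\alpha,\beta)=e(\nabla c(z')+\alpha a+\beta b_\zeta)$. By (4) and (19), the trajectory is given by $\nabla c(v)=\nabla c(z')+\alpha a+\beta b_\zeta$, where
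$$\dot\alpha=\mu(v)\,\partial_\beta E,\qquad\dot\beta=-\mu(v)\,\partial_\alpha E.$$
The points $z'$ and $\zeta$ correspond to $(0,0)$ and $(0,-1)$. By the choice of $w_\zeta$, $E$ has the same value at both. This value exceeds the minimum of $E$, by strict convexity. The corresponding level set is thus a closed, regular, strictly convex curve, around which the trajectory runs.

This curve meets the line $\alpha=0$ only at those two points, and does so transversally. Hence $\zeta$ is reached at the first positive time $\tau_\zeta$ at which $\alpha=0$, and $\tau_\zeta$ is continuous in $\zeta$.

By Lemma 2, for some $\zeta$ and $N$, $N$ steps for $T_\zeta$ with parameter $N/\tau_\zeta$ lead from $z'$ to $z$. This completes the cycle. ∎

By the Lagrange multiplier theorem, (iv) says that for all $z'\ne z$ there is $\nu>0$ such that
$$\nu\langle R(z',z),w-z'\rangle\le D_c(w,z)-D_c(w,z')\qquad(w\in\Omega).$$
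With $\nu=1$, this is the inequality postulated in [3]. So under (18) that postulate is necessary, up to the factor $\nu$, and its right-hand side can always be taken from a Bregman distance.

**Corollary 1.** *Let $\Omega=\mathbb R^p$, and let $c$ be a potential for $R$ satisfying (18). Then GPP is convergent in $\mathbb R^p$ if and only if $R(z',z)$ is a positive multiple of $\nabla c(z')-\nabla c(z)$ for all $z'\ne z$. In that case each step is a Bregman proximal step with a rescaled parameter.*

**Proof.** The affine function (2) is positive at $w=z'$. It is nonnegative on the halfspace $\langle R(z',z),w-z'\rangle\ge0$ exactly when its gradient, which is nonzero, is a positive multiple of $R(z',z)$. ∎

## 7 Doubly Augmented Lagrangians with $\phi$-divergences

Let $\phi:\mathbb R_{++}\to\mathbb R$ be strictly convex and of class $C^3$, with $\phi(1)=\phi'(1)=0$, $\phi''(1)>0$ and $\phi'(0^+)=-\infty$. Take $C=\mathbb R^n\times\mathbb R^m_+$ with $n\ge0$, $m\ge1$ and $n+m\ge2$, and let $\Omega=\operatorname{int}C$. For $z=(x,y)$, the distance $\frac12\|x'-x\|^2+\sum_iy_i\phi(y_i'/y_i)$ gives
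$$R(z',z)=\big(x'-x,\phi'(t_1),\dots,\phi'(t_m)\big),\qquad t_i=y_i'/y_i.\tag{20}$$
After rescaling $x$ and the parameters, we may and do assume that $\phi''(1)=1$.

We consider the variational inequality problem VIP$(T,C)$, i.e. $0\in T(z)+N_C(z)$, for two kinds of operators. The first are continuous monotone maps on $C$. The second are the Lagrangian operators
$$T(x,y)=\Big(\partial f_0(x)+\sum_iy_i\partial f_i(x),\,-f_1(x),\dots,-f_m(x)\Big)\tag{21}$$
of the problems $\min f_0(x)$ s.t. $f_i(x)\le0$ $(1\le i\le m)$, with convex $f_i:\mathbb R^n\to\mathbb R$. For these, the solutions of VIP$(T,C)$ are the Karush-Kuhn-Tucker pairs.

In both cases $T+N_C$ is maximal monotone (see [16], Chapter 12). Moreover, on $C$ the operator $T$ is locally bounded, its graph is closed, and its last $m$ components are continuous functions.

For (21), the computation in Theorem 6 of [9] identifies GPP with the doubly augmented Lagrangian method (GDAL$\phi$ from now on):
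$$x^{k+1}=\operatorname*{argmin}_x\Big\{f_0(x)+\lambda_k\sum_iy_i^k\phi^*\big(f_i(x)/\lambda_k\big)+\frac{\lambda_k}2\|x-x^k\|^2\Big\},$$
$$y_i^{k+1}=y_i^k(\phi^*)'\big(f_i(x^{k+1})/\lambda_k\big).$$

The relevant condition on $\phi$ is
$$1-1/t\le\phi'(t)\le\log t\qquad(t>0).\tag{22}$$
It is a known sufficient condition for a Fejér inequality ([10], [17], [3]). Our main point is that it is necessary. For sufficiency we must also treat solutions on the boundary, for which [2], [9] and [11] give ergodic results for related methods. We adapt an idea of Orabona [14]: near a cluster point which violates a sign condition, the corresponding coordinate grows geometrically.

**Theorem 3.** *For $R$ as in (20), the following are equivalent:*

*i) Whenever $T$ is of one of the two kinds above and VIP$(T,C)$ has solutions, GPP is well defined and converges to a solution, for all $z^0\in\Omega$ and all $\{\lambda_k\}$ bounded away from $0$ and $\infty$.*

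*ii) No skew-symmetric affine map with a zero in $\Omega$ has a nonconstant periodic GPP sequence.*

*iii) $\phi$ satisfies (22).*

**Proof.** The function $c(z)=\frac12\|x\|^2+\sum_iy_i\log y_i$ is a potential for $R$ and satisfies (18). We extend $D_c(\cdot,z)$ continuously to $C$. Put
$$A(t)=\log t-\phi'(t),\qquad B(t)=\phi'(t)-1+1/t.$$
For $w=(\hat x,\hat y)\in C$, direct computation gives
$$D_c(w,z)-D_c(w,z')=\langle R(z',z),w-z'\rangle+\tfrac12\|x'-x\|^2+\sum_i\big[\hat y_iA(t_i)+y_i'B(t_i)\big].\tag{23}$$

The implication (i)⇒(ii) is immediate.

*(ii)⇒(iii).* If (22) fails at $t_1$, choose $\hat y_1,y_1'>0$ with $\hat y_1A(t_1)+y_1'B(t_1)<0$. Let $\pi=(\hat y_1-y_1')\phi'(t_1)$. We cancel $\pi$ by means of one more coordinate, using a small $\varepsilon>0$.

If $n\ge1$, take $x_1'-x_1=\varepsilon$ and $\hat x_1=x_1'-\pi/\varepsilon$. If $n=0$, take $t_2=1+\varepsilon$, $y_2'=(2|\pi|+1)/\varepsilon$ and $\hat y_2=y_2'-\pi/\phi'(t_2)>0$. Let $w,z,z'$ agree in all remaining coordinates.

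Then $\langle R(z',z),w-z'\rangle=0$. Since $A(1+\varepsilon)$ and $B(1+\varepsilon)$ are $O(\varepsilon^2)$, the additional coordinate contributes $O(\varepsilon)$ to the other terms of (23). Thus (3) fails for small $\varepsilon$, and (ii) fails by Theorem 2.

*(iii)⇒(i).* Now $A,B\ge0$. The solution set is convex, so it contains a point $z^*$ whose support $I=\{i:y_i^*>0\}$ includes the supports of all solutions.

We check first that the steps exist. The map $R(\cdot,z)$, with domain $\Omega$, is the subdifferential of a closed convex function. So $U=T+N_C+\lambda R(\cdot,z)$ is a sum of two maximal monotone operators whose domains have a common interior point, and is maximal monotone. By Minty's theorem, for each $\varepsilon>0$ there is $z'$ with $\varepsilon(z^*-z')\in U(z')$. Monotonicity gives $\langle R(z',z),z^*-z'\rangle\ge0$, so these points are bounded by (23). Letting $\varepsilon\to0$, we obtain a zero of $U$.

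Let $u^{k+1}=-\lambda_kR(z^{k+1},z^k)\in T(z^{k+1})$. For $w=z^*$ and consecutive iterates, all terms on the right of (23) are nonnegative. Hence $D_c(z^*,z^k)$ converges, $\{z^k\}$ is bounded, and $y_i^k$ is bounded away from $0$ for $i\in I$. Also $x^{k+1}-x^k\to0$. Since $A(t)+B(t)=\log t-1+1/t$, we get $y_i^{k+1}/y_i^k\to1$ for $i\in I$.

Put $s_k=\sum_{i\notin I}y_i^k$. The difference $D_c(z^*,z^k)-s_k$ is a continuous function of $(x^k,y_I^k)$, which stays in a compact set. It follows that $s_{k+1}-s_k\to0$.

For $w\in C$ and $v\in(T+N_C)(w)$, monotonicity and (23) give
$$\sum_{k<N}\lambda_k^{-1}\langle v,z^{k+1}-w\rangle\le D_c(w,z^0).$$
By maximality, every cluster point of the averages of the $z^{k+1}$, with weights proportional to $\lambda_k^{-1}$, is a solution. By the choice of $I$, $\liminf s_k=0$.

So, along a subsequence, $(z^k,u^k)\to(\bar z,\bar u)$, with $\bar u\in T(\bar z)$ and $\bar y_i=0$ for $i\notin I$. The components of $\bar u$ corresponding to $x$ and to $y_I$ vanish. Let $I^-$ be the set of indices $i\notin I$ for which the $y_i$-component of $\bar u$ is negative, and put
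$$e_k=D_c(\bar z,z^k),\qquad\nu_k=\sum_{i\in I^-}y_i^k\le e_k.$$
Then $\liminf e_k=0$. Also $e_{k+1}-e_k\to0$, because $e_k-s_k$ is a continuous function of $(x^k,y_I^k)$. From (23) and the inequality $\langle u^{k+1}-\bar u,z^{k+1}-\bar z\rangle\ge0$ we get, for some $M>0$,
$$e_{k+1}\le e_k+M\nu_{k+1}.\tag{24}$$
By continuity of the last $m$ components of $T$, there are $\delta>0$ and $q>1$ such that
$$e_{k+1}\le2\delta\quad\Longrightarrow\quad\nu_{k+1}\ge q\nu_k.\tag{25}$$

Suppose that $e_k\not\to0$, and reduce $\delta$ so that $\limsup e_k>\delta$. Take indices $k\to\infty$ along which $e_k\to0$. For each of them, let $l>k$ be the first index with $e_l>\delta$. Then $l-k\to\infty$, and eventually $e_l\le2\delta$. By (25), $\nu_j\le2\delta q^{j-l}$ for $k\le j\le l$. So, for each fixed $L$, (24) yields
$$e_{l-L}\le e_k+2M\delta\,\frac{q^{-L}}{1-q^{-1}}.$$
Fix $L$ such that the last term is less than $\delta/2$. This contradicts $e_l-e_{l-L}\to0$.

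Hence $z^k\to\bar z$ and $\nu_k\to0$. By (25), $I^-$ is empty, which means that $\bar z$ solves VIP$(T,C)$. ∎

**Corollary 2.** *GDAL$\phi$ converges to a Karush-Kuhn-Tucker pair, for all convex programs as above which have one, all starting points and all parameter sequences bounded away from $0$ and $\infty$, if and only if (22) holds. Otherwise it has a cycle on a linear program with one variable and one constraint.*

**Proof.** Apply Theorem 3. For $n=m=1$, a skew-symmetric affine map vanishing at $(\bar x,\bar y)$ is the operator (21) of the problem $\min\,-\beta\bar yx$ s.t. $\beta(x-\bar x)\le0$, for some $\beta\in\mathbb R$. ∎

## 8 Examples

**Example 1:** Take $\phi'(t)=(1-t^{-\beta})/\beta$ with $\beta>0$, and $\phi'(t)=\log t$ for $\beta=0$. The values $\beta=0,\frac12,1$ give the Kullback-Leibler, Hellinger and modified barrier divergences of [9]. All members satisfy $\phi'(t)\le\log t$, which is the condition used in [9] and [10] for convex minimization. However, (22) holds only for $\beta\le1$. For instance, $\phi(t)=(t-1)^2/(2t)$ yields a convergent method when applied to the dual problem, but can cycle when applied to the Lagrangian.

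**Example 2:** On the positive definite matrices of a given order, at least $2$, consider the Bures distance
$$d(X,Y)=\operatorname{tr}X+\operatorname{tr}Y-2\operatorname{tr}(Y^{1/2}XY^{1/2})^{1/2}.$$
On diagonal matrices it is the Hellinger divergence. Its metric is invariant under orthogonal conjugation, and at $Y=\operatorname{diag}(y)$ it is the form $H\mapsto\sum_{i,j}H_{ij}^2/(y_i+y_j)$.

Suppose that (4) holds. By averaging, we may take $c$ and $\mu$ invariant too. The restriction of $c$ to diagonal matrices has Hessian $\operatorname{diag}(\mu/(2y_i))$. So it is separable and $\mu$ is constant, say $\mu=2$. Then $c(X)=\operatorname{tr}X\log X$ up to an affine function. In the Hessian of this function, the coefficient of $H_{ij}^2$ is $(\log y_i-\log y_j)/(y_i-y_j)$, which differs from $2/(y_i+y_j)$ when $y_i\ne y_j$. By Theorem 1, GPP with the Bures distance is not even locally convergent.

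**Example 3:** Let $d(z',z)=\rho(z'-z)$ on $\mathbb R^p$, with $\rho$ strictly convex and $C^3$, $\nabla\rho(0)=0$, and $Q=\nabla^2\rho(0)$ positive definite. The potential is quadratic. By Corollary 1, GPP is convergent if and only if $\rho(v)$ is a function of $\langle Qv,v\rangle$. Thus $\rho(v)=\sum_i(\cosh v_i-1)$ produces cycles.

With a constant parameter, on the other hand, $\rho^*(\nabla\rho(z^{k+1}-z^k))$ decreases strictly unless two consecutive steps are equal (see [12]), which excludes cycles. So two values of the parameter are really needed for the cycles in Theorem 2.

**Example 4:** On a small ball around the origin of $\mathbb R^3$, let
$$\langle G(z)v,v\rangle=v_1^2+v_2^2+(v_3+z_1v_2-z_2v_1)^2,\qquad R(z',z)=G(z')(z'-z).$$
Then (8) holds, so GPP is not locally convergent. Nevertheless, all cluster points of all GPP sequences are zeroes.

Indeed, the step $z^{k+1}-z^k$ has the same length $\ell_k$ for $G(z^k)$ and for $G(z^{k+1})$. Monotonicity of $T$ then gives $\lambda_k\ell_k\le\lambda_{k-1}\ell_{k-1}\cos\vartheta_k$, where $\vartheta_k$ is the $G(z^k)$-angle between consecutive steps. If $\lambda_k\ell_k$ had a positive limit, the steps would be bounded below in length and $\vartheta_k$ would tend to $0$. This is impossible in a bounded set. Hence $\lambda_kR(z^{k+1},z^k)\to0$.

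This shows that, for $p=3$, convergence of the whole sequence cannot be replaced in Theorem 1 by optimality of its cluster points.
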